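# Generalization to Unobserved Features under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Krupka and Tishby (2008) showed that the information a clustering carries on $n$ observed features predicts the information it carries on unobserved ones, provided that the observed features are selected independently. They left the effect of dependent selection open. We study selections in which only every $r$ of the features are independent. For a fixed alphabet and a fixed number of clusters, and for $r=n^\beta$ with $0<\beta\le1$, the worst-case generalization error is $n^{-\min(\beta,1/2)+o(1)}$. For two clusters and binary features, the same lower bound applies to every clustering algorithm. In that case accuracy $\varepsilon$ is reached with $O(1/\varepsilon^2)$ features once $r$ is a large enough multiple of $1/\varepsilon$. If $r\le\varepsilon^{-1+\delta}$ for a fixed $\delta>0$, it requires $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$ features. Distance-based clustering behaves differently: for $k$-means with bounded features, $\Theta(k/\varepsilon^2)$ pairwise independent features are necessary and sufficient for uniform convergence.

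**Keywords:** clustering, unobserved features, limited independence, mutual information, lower bounds

## 1. Introduction

A clustering is usually computed from a small part of what could be measured about the objects. One way to judge it is by how much it says about the remaining attributes. Krupka and Tishby (2008) made this precise. They fix the instances and draw the observed features at random. They then compare $I_{ob}$, the mean mutual information between the cluster label and an observed feature, with $I_{un}$, the expected information on a fresh feature. The two are close for all clusterings at once, whatever the number of instances. Maximizing $I_{ob}$ therefore nearly maximizes $I_{un}$. They prove a parallel result for the intra-cluster variance, which is the objective of $k$-means.

The main assumption of this theory is that the features are selected independently. Its authors point out that complete independence is often unnatural, and they call for a study of dependent selection. In this paper we ask how far the assumption can be weakened to $r$-wise independence. Under this relaxation any $r$ of the observed features look exactly like an independent sample, while larger groups may be related. Such selections arise, for instance, when features are chosen by a hash function with a short seed.

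Our main results are two lower bounds and an upper bound that nearly matches them. For $k$ clusters and features with $s$ values, the expected largest difference between $I_{ob}$ and $I_{un}$ is at most of order

$$\frac{s\log k}{r}+\sqrt{\frac{s\log k}{n}}.$$

The first term is the cost of dependence. Our first lower bound shows that this cost is real. For binary features the expression, truncated at one, is tight up to a constant times $e^{4\sqrt{\log(n/r)}}$. This factor grows more slowly than any power of $n$. The linear dependence of the first term on $s$ is also nearly tight when $\log k$ is at least a power of $s$.

The second lower bound shows that a different algorithm does not help. For two clusters and binary features, every algorithm can be made to lose about $1/r$ in unobserved information, up to a factor of the same kind. Thus, when $n$ is polynomial in $r$, the observed features are worth about $\min(n,r^2)$ independent ones in the worst case.

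For $k$-means with bounded features, pairwise independence already gives the rate $n^{-1/2}$. The two halves of the original theory therefore need very different assumptions (Table 1).

| Selection of features | Information | Intra-cluster variance |
|---|---|---|
| Independent | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| $n^\beta$-wise independent | $n^{-\min(\beta,1/2)+o(1)}$ | $\Theta(n^{-1/2})$ |
| Pairwise independent | $\Omega(e^{-4\sqrt{\log n}})$ and $O(1/\log^2 n)$ | $\Theta(n^{-1/2})$ |

Table 1: Worst-case uniform generalization error. The number of clusters and the alphabet or range of the features are fixed.

Section 2 treats information and Section 3 treats distances. Earlier work is discussed in Section 4, and the remaining gaps in Section 5. The longer proofs are in Appendix A.

## 2. Feature Generalization of Information under Dependence

A *data set* consists of $m$ instances and a finite family of features $x_q:[m]\to\mathcal X$, where $|\mathcal X|\le s$. A clustering is a map $\mathbf t:[m]\to[k]$. Let $\mathcal D$ be a distribution on the features, and let $Z$ be uniform on $[m]$. For observed features $q_1,\dots,q_n$, put

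$$I_{ob}(\mathbf t)=\frac1n\sum_{i=1}^n I(\mathbf t(Z);x_{q_i}(Z)),\qquad I_{un}(\mathbf t)=\mathbf E_{q\sim\mathcal D}\,I(\mathbf t(Z);x_q(Z)).$$

Throughout, $k,s\ge2$ and $2\le r\le n$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Definition 1** *A random sequence $(q_1,\dots,q_n)$ is an **$r$-wise independent selection** from $\mathcal D$ if any $r$ of its entries are independent and have law $\mathcal D$.*

**Definition 2** *The **worst-case generalization error** is*

$$\Delta_r(n,k,s)=\sup\ \mathbf E\max_{\mathbf t:[m]\to[k]}|I_{ob}(\mathbf t)-I_{un}(\mathbf t)|.$$

*The supremum is over all data sets, with any number of instances, all $\mathcal D$, and all $r$-wise independent selections from $\mathcal D$.*

The original framework also asks that a feature is almost never selected twice. This can always be arranged by replacing each feature with many identical copies and choosing the copies uniformly and independently.

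We begin with the upper bound against which the lower bounds will be measured.

**Theorem 3 (Generalization)** *For all $n,k,s,r$ as above,*

$$\Delta_r(n,k,s)\le C\left(\frac{s\log k}{r}+\sqrt{\frac{s\log k}{n}}\right)\qquad\text{and}\qquad \Delta_r(n,k,s)\le C\,\frac{s\log^2k}{\log^2 n}.$$

The proof is in Appendix A.1. By the second inequality, pairwise independence is enough for the error to tend to zero. The next theorem shows that the convergence can be very slow.

**Theorem 4 (Cost of Dependence)**

*(a) For binary features,*

$$\Delta_r(n,k,2)\ge c\,\min\left\{1,\frac{\log k}{r}\right\}e^{-4\sqrt{\log(n/r)}}+c\,\min\left\{1,\sqrt{\frac{\log k}{n}}\right\}.$$

*(b) For every $0<\eta<1$ there are constants $c_\eta,C_\eta>0$ such that, whenever $\log k\ge s^\eta$,*

$$\Delta_r(n,k,s)\ge c_\eta\min\left\{1,\frac{s^{1-\eta}\log k}{r}\right\}e^{-C_\eta\sqrt{\log(n/r)}}.$$

The proof is in Appendix A.3.

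Theorem 4 says that some clustering looks better than it is. An algorithm might still avoid such clusterings, perhaps by using a more robust criterion than $I_{ob}$. To exclude this, we allow any randomized algorithm that receives the observed indices and the *entire* data set. It is not told $\mathcal D$ or the joint law of the selection.

**Definition 5** *The **regret** of a clustering $\mathbf t:[m]\to[2]$ is $\max_{\mathbf t':[m]\to[2]}I_{un}(\mathbf t')-I_{un}(\mathbf t)$. The **minimax regret** $\mathcal R_r(n)$ is the infimum, over algorithms, of the worst-case expected regret. The worst case is over data sets with binary features, distributions $\mathcal D$, and $r$-wise independent selections of $n$ features.*

**Theorem 6 (Limit of Achievability)** *For all $2\le r\le n$ there is a data set with binary features with the following property. For every algorithm that outputs two clusters, there are a distribution $\mathcal D$ and an $r$-wise independent selection from it under which*

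$$\Pr\left\{\text{regret}\ge\frac cr\,e^{-3\sqrt{\log(n/r)}}\right\}\ge\frac25.$$

The proof is in Appendix A.4. Together, the three theorems determine the exponent of the convergence rate.

**Corollary 7** *(a) Fix $k$, $s$ and $0<\beta\le1$, and let $r=\lceil n^\beta\rceil$. As $n\to\infty$, both $\Delta_r(n,k,s)$ and $\mathcal R_r(n)$ are $n^{-\min(\beta,1/2)+o(1)}$.*

*(b) If $r\ge C/\varepsilon$ and $n\ge C/\varepsilon^2$, then $\mathcal R_r(n)\le\varepsilon$. If $r\le c/\varepsilon$, then $\mathcal R_r(n)\le\varepsilon$ requires*

$$n\ge r\exp\left(\frac19\log^2\frac{c}{r\varepsilon}\right).$$

**Proof** The algorithm *IobMax*, which maximizes $I_{ob}$, has expected regret at most $2\Delta_r(n,2,2)$. Everything therefore follows from Theorems 3, 4 and 6, once we check that $\mathcal R_r(n)\ge c/\sqrt n$.

For this we use a standard two-point argument with independent selection. Take the instances $\{0,1\}^2$, with the two coordinates as features. Give the features probabilities $1/2+\delta$ and $1/2-\delta$, in one order or the other, where $\delta=1/(8\sqrt n)$. The coordinates are independent, so the informations of a binary label on the two of them sum to at most $\log2$. Hence the two regrets of any clustering sum to at least $2\delta\log2$. By Pinsker's inequality, the two laws of the sample are within total variation distance $1/2$. One of the two expected regrets is therefore at least $(\delta\log 2)/2$. ■

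In particular, the rate $n^{-1/3}$ of Theorem 3 in Krupka and Tishby (2008) survives under $n^\beta$-wise independence exactly when $\beta\ge1/3$.

### 2.1 Toy Examples

The lower bounds combine two observations.

**Example 1** *A word appears in four documents, and $U$ of them lie in the first of two equal clusters. Let $U$ be binomial with parameters $(4,1/2)$, conditioned on its parity. The mean of $U$ is $2$ and its variance is $1$ for either parity, so the expected intra-cluster variance does not depend on the parity. However, $\mathbf E\,U\log U$ equals $\frac52\log2\approx1.73$ for even $U$ and $\frac32\log3\approx1.65$ for odd $U$. Mutual information rewards an even split.*

**Example 2** *Choose a secret random clustering of $m$ documents, and select only words that it splits evenly. Each word imposes a parity equation on four cluster labels. There can be far more than $m$ such equations while every small family of them is linearly independent. Small families of words then show no trace of the secret. Yet the secret clustering gains information of order $1/m$ on the observed words.*

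For words that appear in $j$ documents, with $j$ even, the gain falls to roughly $2^{-j}/m$. In exchange, about $r(m/(jr))^{j/2}$ words can be selected with $r$-wise independence. Balancing these effects gives $j\approx\sqrt{\log(n/r)}$.

## 3. Distance-Based Clustering

Now let the features take values in $[-R,R]$. The intra-cluster variance of a feature $q$ is $\mathbf E\operatorname{Var}(x_q(Z)\mid\mathbf t(Z))$. Let $D_{ob}$ be its average over the observed features, and let $D_{un}$ be its expectation under $\mathcal D$. Define $\Delta^{dist}_r(n,k)$ as in Definition 2, with $|D_{ob}-D_{un}|$ in place of $|I_{ob}-I_{un}|$.

**Theorem 8** *For every even $r$,*

$$cR^2\min\left\{1,\frac{k^{1/r}}{\sqrt n}\right\}\le\Delta_r^{dist}(n,k)\le CR^2\min\left\{1,k^{1/r}\sqrt{\frac rn}\right\}.$$

*Moreover, $\Delta_r^{dist}(n,k)\ge cR^2/\sqrt n$ for every $r$.*

The proof is in Appendix A.5. For fixed even $r$ the bounds agree up to a constant. Unlike Theorem 11 of Krupka and Tishby (2008), the upper bound places no condition on the cluster sizes.

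For $R=1$ and small $\varepsilon$, uniform accuracy $\varepsilon$ takes $\Theta(k/\varepsilon^2)$ pairwise independent features. For information, no polynomial in $1/\varepsilon$ suffices, even with two clusters and binary features.

## 4. Related Work

The closest work is Krupka and Tishby (2008), which supplies the model and the question. Their bound for an unrestricted number of instances is of order $(sk/n)^{1/3}\log k$. It is proved by estimating information from a subsample of the instances. Our upper bound applies that idea at all dyadic subsample sizes, with a change of measure at each size. Chaining and change of measure were combined in general form by Audibert and Bousquet (2007). Moment bounds under limited independence are standard (Bellare and Rompel, 1994).

Shamir et al. (2010) and Seldin and Tishby (2010) prove generalization bounds for information-based clustering and co-clustering from independently sampled observations. Lauer (2023) gives general risk bounds for dependent sequences. We know of no earlier bounds for feature generalization under $r$-wise independence.

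The amount of independence needed to imitate a random sample is a classical subject in pseudorandomness; see, for example, Diakonikolas et al. (2010). We borrow two constructions from theoretical computer science. One is the $r$-wise independent family obtained from BCH codes (Alon et al., 1986). The other is a random system of sparse parity equations, whose local independence underlies lower bounds for constraint satisfaction (Schoenebeck, 2008). The balance between $2^{-j}$ and $m^{j}$ also appears in the statistical query lower bound of Feldman (2012) for agnostically learning conjunctions. Here the parities must be realized by mutual information. For Theorem 6, the planted clustering must also compete with all partitions of the instances.

Distributions with equal low moments and different entropies are the basis of lower bounds for entropy estimation (Valiant and Valiant, 2011; Wu and Yang, 2016). Example 1 is in this spirit, although in our setting each observed entropy is known exactly.

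For large alphabets we encode a polynomial by its derivatives, following Woodruff and Yekhanin (2005) and Kopparty et al. (2014). A link between locally decodable codes and failures of uniform convergence was established, for other function classes, by Briët et al. (2019).

## 5. Discussion

Information-based and distance-based clustering generalize at the same rate in $n$ when the features are selected independently. Under dependence they separate. Intra-cluster variance is an average over pairs of instances, and second moments control it. Mutual information responds to larger groups of instances, most strongly when a feature value is rare within a cluster. A dependent selection can hide structure in these groups.

Our selections are constructed adversarially. They show what limited independence alone can guarantee, and we make no claim that natural data behave this way.

### 5.1 Further Research

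Three gaps remain. First, for constant $r$, $k$ and $s$ we do not determine the rate. It lies between $e^{-O(\sqrt{\log n})}$ and $O(1/\log^2n)$. Second, Theorem 6 concerns two clusters and binary features. We do not know whether every algorithm must pay the factors $\log k$ and $s^{1-\eta}$ of Theorem 4. Third, Theorem 4(b) needs many clusters, so it does not settle the role of the alphabet when $k$ is small.

## Appendix A. Proofs

### A.1 Proof of Theorem 3

For a quantity $F_q$ that depends on a feature, write

$$\partial F=\frac1n\sum_{i=1}^nF_{q_i}-\mathbf E_{q\sim\mathcal D}F_q.$$

Suppose that $0\le F_q\le1$ and that $p$ is even, with $2\le p\le r$. Expanding the power shows that $\mathbf E(\partial F)^p$ is the same as under independent selection. The moment form of Bernstein's inequality therefore gives

$$\big(\mathbf E(\partial F)^p\big)^{1/p}\le C\left(\sqrt{p\,\mathbf E_qF_q^2/n}+p/n\right).\tag{1}$$

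For an integer $\kappa\ge1$, call $A\subseteq[m]$ *$\kappa$-large* if $|A|\ge2^{-\kappa}m$. We write $\mathbf E_{A^\ell}$ for the average over $z\in A^\ell$.

**Lemma 9** *Let $F_q:[m]^\ell\to[0,1]$ satisfy $\mathbf E_{A^\ell}F_q^2\le\sigma^2$ for all $q$ and all nonempty $A$. For even $p$ with $2\le p\le r$,*

$$\mathbf E\max_{A\ \kappa\text{-large}}\big|\mathbf E_{A^\ell}\,\partial F(z)\big|\le C\,2^{\kappa\ell/p}\left(\sigma\sqrt{p/n}+p/n\right).$$

**Proof** Put $w(z)=\sqrt{p\,\mathbf E_qF_q(z)^2/n}+p/n$ and $Y(z)=|\partial F(z)|/w(z)$. By (1), $\mathbf E\,Y(z)^p\le C^p$ for each $z$. If $A$ is $\kappa$-large, the Cauchy–Schwarz inequality and $p\ge2$ give

$$|\mathbf E_{A^\ell}\partial F|\le(\mathbf E_{A^\ell}w^2)^{1/2}(\mathbf E_{A^\ell}Y^p)^{1/p}\le\left(\sigma\sqrt{p/n}+p/n\right)2^{\kappa\ell/p}\,(\mathbf E_{[m]^\ell}Y^p)^{1/p}.$$

The last factor does not depend on $A$. Its expectation is at most $C$ by Jensen's inequality. ■

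**Reduction to one cluster.** Let $H_q(A)$ be the entropy of $x_q$ on a uniform instance of $A$, and put

$$\Gamma(\kappa)=\mathbf E\max_{A\ \kappa\text{-large}}|\partial H(A)|.$$

If the clusters are $A_\gamma$, with masses $\mu_\gamma=|A_\gamma|/m$, the information on $q$ is $H_q([m])-\sum_\gamma\mu_\gamma H_q(A_\gamma)$. Let $\kappa_0=\lceil\log_2k\rceil$. For $i\ge1$, the clusters that are $(\kappa_0+i)$-large but not $(\kappa_0+i-1)$-large have total mass at most $2^{1-i}$. Hence

$$\mathbf E\max_{\mathbf t}|I_{ob}-I_{un}|\le2\sum_{i\ge0}2^{-i}\,\Gamma(\kappa_0+i).$$

It is thus enough to prove

$$\Gamma(\kappa)\le C\left(s\kappa/r+\sqrt{s\kappa/n}\right)\qquad\text{and}\qquad\Gamma(\kappa)\le Cs\kappa^2/\log^2n.\tag{2}$$

**First bound.** For $z\in[m]^\ell$, let $\hat H_q(z)$ be the empirical entropy of $x_q(z_1),\dots,x_q(z_\ell)$. Put $H^\ell_q(A)=\mathbf E_{A^\ell}\hat H_q$, so that $H^1_q=0$. The difference $H_q(A)-H_q^\ell(A)$ is the expected relative entropy of the empirical law from the true law. Bounding relative entropy by $\chi^2$ gives

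$$0\le H_q(A)-H_q^\ell(A)\le s/\ell.\tag{3}$$

For even $\ell$, split $z$ into halves $z',z''$ and set

$$F_q(z)=\hat H_q(z)-\tfrac12\hat H_q(z')-\tfrac12\hat H_q(z'').$$

Then $\mathbf E_{A^\ell}F_q=H_q^\ell(A)-H_q^{\ell/2}(A)$. Also, $F_q(z)$ is the mutual information between the value at a random coordinate and the half containing that coordinate. So $0\le F_q\le\log2$. If the value $v$ occurs $a_v$ times in the first half and $b_v$ times in the second, the $\chi^2$ bound gives

$$F_q(z)\le\frac1\ell\sum_{v}\frac{(a_v-b_v)^2}{a_v+b_v},$$

with $0/0=0$.

Swap $z'_i$ and $z''_i$ independently with probability $1/2$ for each $i$. This preserves the uniform law on $A^\ell$ and every total $a_v+b_v$. Under the swaps, $a_v-b_v$ is a sum of at most $a_v+b_v$ independent signs, so its fourth moment is at most $3(a_v+b_v)^2$. Each summand above therefore has $L_2$ norm at most $\sqrt3$. Lemma 9 applies with $\sigma=\min\{1,2s/\ell\}$.

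Let $\ell^*=\min\{r/\kappa,\sqrt{sn/\kappa}\}$. If $\ell^*<2$, the first bound in (2) follows from $\Gamma\le\log s$. Otherwise let $L$ be the largest power of two not exceeding $\ell^*$. Write $H_q^L$ as a telescoping sum, and apply Lemma 9 with $p=\kappa\ell\le r$ to each term. With (3), this gives

$$\Gamma(\kappa)\le\frac sL+C\sum_{\ell=2,4,8,\dots,L}\left(\min\left\{1,\frac{2s}\ell\right\}\sqrt{\frac{\kappa\ell}n}+\frac{\kappa\ell}n\right)\le\frac{2s}{\ell^*}+C\sqrt{\frac{s\kappa}n}+C\,\frac{\kappa\ell^*}n.$$

The definition of $\ell^*$ now yields the first bound in (2).

**Second bound.** We use a classical approximation fact (see Wu and Yang, 2016). For each $N\ge1$ there is a polynomial $\sum_{\ell=0}^Na_\ell u^\ell$ that is within $C/N^2$ of $-u\log u$ on $[0,1]$ and satisfies $\sum_\ell|a_\ell|\le C^N$.

It follows that $H_q(A)$ is within $Cs/N^2$ of

$$sa_0+\sum_{\ell=1}^Na_\ell\,\mathbf E_{A^\ell}\mathbf 1\{x_q(z_1)=\dots=x_q(z_\ell)\}.$$

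Lemma 9 with $p=2$ and $\sigma=1$ gives $\Gamma(\kappa)\le Cs/N^2+(C2^{\kappa})^N/\sqrt n$. Take $N=\lfloor c\log n/\kappa\rfloor$, with $c$ small enough that the last term is at most $n^{-1/4}$. This proves the second bound in (2) when $N\ge1$. When $N=0$, it follows from $\Gamma\le\log s$. ■

### A.2 Three Lemmas for the Lower Bounds

Let $\phi(u)=u\log u$, with $\phi(0)=0$. For even $J\ge2$, let $U_J^+$ and $U_J^-$ be binomial $(J,1/2)$ variables conditioned to be even and odd, respectively. Both have mean $J/2$, and $J-U_J^\pm$ has the same law as $U_J^\pm$.

**Lemma 10** *Let $\Sigma^\pm$ be a sum of $g$ independent copies of $U_J^\pm$, and let $a\ge0$. Then*

$$\mathbf E\phi(a+\Sigma^+)\ge\mathbf E\phi(a+\Sigma^-)\qquad\text{and}\qquad\mathbf E\phi(U_J^+)-\mathbf E\phi(U_J^-)\ge2^{-J}/J.$$

**Proof** For $u\ge0$,

$$\phi(u)=\int_0^\infty\frac{e^{-u\tau}-1+u(1-e^{-\tau})}{\tau^2}\,d\tau.$$

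Indeed, both sides are continuous, vanish at $0$ and $1$, and have second derivative $1/u$ for $u>0$. So for bounded nonnegative variables $Y,Y'$ with equal means,

$$\mathbf E\phi(Y)-\mathbf E\phi(Y')=\int_0^\infty\big(\mathbf Ee^{-\tau Y}-\mathbf Ee^{-\tau Y'}\big)\,\tau^{-2}\,d\tau.$$

Now

$$\mathbf Ee^{-\tau U_J^\pm}=2^{-J}\big((1+e^{-\tau})^J\pm(1-e^{-\tau})^J\big).$$

Raising this to the power $g$ and multiplying by $e^{-a\tau}$ proves the first claim.

The difference in the second claim equals $2^{1-J}\int_0^\infty(1-e^{-\tau})^J\tau^{-2}d\tau$. For $\tau\ge J$ we have $(1-e^{-\tau})^J\ge1/2$, so the integral is at least $1/(2J)$. ■

Call a list of sets *good* if the indicator vectors of any $r$ or fewer of its entries are linearly independent over $\mathbb F_2$. For a binary vector $\omega$, write $\omega(S)=\sum_{u\in S}\omega_u\in\mathbb F_2$. If the list $(S_i)$ is good and $\omega$ is uniform, then any $r$ or fewer of the bits $\omega(S_i)$ are independent and uniform.

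**Lemma 11** *Let $j\ge2$ be even, and let $W\ge50jr(n/r)^{2/j}$. A list of $n$ independent uniform $j$-subsets of $[W]$ is good with probability at least $9/10$.*

**Proof** If $\ell\le r$ of the vectors sum to zero, their sets lie inside some set of size $w=j\ell/2$. For $\ell$ given entries, this has probability at most $\binom Ww(w/W)^{2w}\le(ew/W)^w$. The probability that the list is not good is therefore at most

$$\sum_{\ell=1}^r\left[\frac{en}{\ell}\left(\frac{ej\ell}{2W}\right)^{j/2}\right]^\ell.$$

The bracket is nondecreasing in $\ell$. At $\ell=r$ it is at most $e(e/100)^{j/2}<1/11$. So the sum is at most $1/10$. ■

**Lemma 12** *Let $\mathcal V\subseteq\mathbb F_2^B$ consist of $M$ vectors, where $1\le M\le n$, and suppose that any $r$ or fewer of them are linearly independent. Then there are two-valued features and an $r$-wise independent selection such that, over clusterings with $2^B$ clusters,*

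$$\mathbf E\max_{\mathbf t}|I_{ob}-I_{un}|\ge\frac{\log2}4\sqrt{\frac Mn}.$$

*If the two values are $\pm R$, then also $\mathbf E\max_{\mathbf t}|D_{ob}-D_{un}|\ge\frac{R^2}4\sqrt{M/n}$.*

**Proof** The instances are the pairs $(z,b)\in\mathbb F_2^B\times\mathbb F_2$. The features are $x_{\mathbf e,y}(z,b)=\langle\mathbf e,z\rangle+yb$, with $(\mathbf e,y)$ uniform on $\mathcal V\times\mathbb F_2$. For $\theta\in\mathbb F_2^B$, let $\mathbf t_\theta(z,b)=z+b\theta$. Each cluster has two instances.

Say that a feature *agrees* with $\theta$ if $y=\langle\mathbf e,\theta\rangle$. An agreeing feature is constant on every cluster, so it has information $\log2$ and intra-cluster variance $0$. Any other feature takes both values on every cluster, so it has information $0$ and intra-cluster variance $R^2$. Exactly half of the features agree with $\theta$.

Draw $\theta$, vectors $\mathbf e_1,\dots,\mathbf e_n\in\mathcal V$ and bits $w_1,\dots,w_n$, all uniformly and independently. Let $\mathrm{maj}(\mathbf e)$ be the majority of the bits $w_i$ with $\mathbf e_i=\mathbf e$, with ties broken arbitrarily. Select the features $(\mathbf e_i,y_i)$, where

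$$y_i=w_i+\mathrm{maj}(\mathbf e_i)+\langle\mathbf e_i,\theta\rangle.$$

Condition on all the $\mathbf e_i$ and fix $r$ indices. For the distinct vectors at these indices, the bits $\mathrm{maj}(\mathbf e)+\langle\mathbf e,\theta\rangle$ are jointly uniform given $w$, and hence independent of $w$. So the corresponding $y_i$ are independent and uniform. The selection is therefore $r$-wise independent.

The fraction of observed features that agree with $\theta$ is $\frac12+\frac1{2n}\sum_{\mathbf e}|Y_{\mathbf e}|$, where $Y_{\mathbf e}=\sum_{i:\mathbf e_i=\mathbf e}(-1)^{w_i}$. With $\lambda=n/M\ge1$, we have $\mathbf EY_{\mathbf e}^2=\lambda$ and $\mathbf EY_{\mathbf e}^4\le4\lambda^2$. Hölder's inequality gives $\mathbf E|Y_{\mathbf e}|\ge\sqrt\lambda/2$. The expected fraction thus exceeds $1/2$ by at least $\frac14\sqrt{M/n}$. ■

### A.3 Proof of Theorem 4

**Proof outline.** We store a long secret in a clustering. Each feature guesses the parity of $j$ secret bits, and by Lemma 10 a correct guess raises its information. By Lemma 11, all observed guesses can be correct while the selection stays $r$-wise independent. More clusters and larger alphabets let us store a longer secret at the same cost. The next definition describes how the secret is stored.

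**Definition 13** *A **$(K,B,g,h)$-code** is a map $\mathrm{Enc}:\mathbb F_2^K\to(\mathbb F_2^B)^{gh}$ with the following property. For each $u\in[K]$ there are a partition of $[gh]$ into sets $G_{u,1},\dots,G_{u,g}$ of size $h$, and vectors $\mathbf e_{u,p}\in\mathbb F_2^B$, such that*

$$\sum_{p\in G_{u,v}}\langle\mathbf e_{u,p},\mathrm{Enc}(\omega)_p\rangle=\omega_u\qquad\text{for all }\omega\text{ and }v.$$

**Lemma 14** *Suppose that a $(K,B,g,h)$-code exists with $2^B\le k$ and $g+1\le s$. Then for every even $j\ge2$,*

$$\Delta_r(n,k,s)\ge c\,\frac{4^{-jh}}{j^3h^2}\left(\frac rn\right)^{2/j}\min\left\{1,\frac Kr\right\}.$$

**Proof** Let $d=\lceil50jr(n/r)^{2/j}/K\rceil$ and $J=2jh$.

*Instances and clusterings.* The set of *sites* is

$$P=\{0,1\}\times[j]\times[d]\times[gh],$$

so $|P|=Jdg$. The instances are the pairs $(\pi,z)\in P\times\mathbb F_2^B$.

A secret is a vector $\omega=(\omega^1,\dots,\omega^d)$ with each $\omega^\nu\in\mathbb F_2^K$. Its bits are indexed by $[d]\times[K]$. It defines shifts and a clustering by

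$$\theta_{(0,l,\nu,p)}=0,\qquad\theta_{(1,l,\nu,p)}=\mathrm{Enc}(\omega^\nu)_p,\qquad\mathbf t_\omega(\pi,z)=z+\theta_\pi.$$

Cluster $\gamma\in\mathbb F_2^B$ contains one instance at each site, namely $(\pi,\gamma+\theta_\pi)$.

*Features.* Let $S=\{(\nu_1,u_1),\dots,(\nu_j,u_j)\}$ be a $j$-subset of $[d]\times[K]$, listed in lexicographic order. It defines $g$ disjoint groups of $J$ sites each,

$$G_v=\{(a,l,\nu_l,p):a\in\{0,1\},\ l\in[j],\ p\in G_{u_l,v}\},\qquad v\in[g].$$

Attach the vector $\mathbf e_\pi=\mathbf e_{u_l,p}$ to the site $\pi=(a,l,\nu_l,p)$. Each vector is attached for both values of $a$, so $\sum_{\pi\in G_v}\mathbf e_\pi=0$. By Definition 13,

$$\sum_{\pi\in G_v}\langle\mathbf e_\pi,\gamma+\theta_\pi\rangle=\omega(S)\qquad\text{for all }\gamma\text{ and }v.\tag{4}$$

A random feature of *type* $(S,y)$, where $y\in\mathbb F_2$, is drawn as follows. Choose bits $b_\pi$ uniformly, subject to $\sum_{\pi\in G_v}b_\pi=y$ for each $v$. Put

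$$x(\pi,z)=\begin{cases}v&\text{if }\pi\in G_v\text{ and }\langle\mathbf e_\pi,z\rangle+b_\pi=1,\\0&\text{otherwise.}\end{cases}$$

This feature has at most $g+1$ values. The distribution $\mathcal D$ draws a uniform type and then a random feature of that type.

*The gain from a correct guess.* Fix $\omega$, $S$ and a cluster $\gamma$. Let $U_v$ count the instances of this cluster with value $v$. By (4), the variables $U_1,\dots,U_g$ are independent copies of $U_J^+$ if $y=\omega(S)$, and of $U_J^-$ otherwise. The entropy of the feature within the cluster is

$$\log|P|-\frac1{|P|}\left[\sum_{v=1}^g\phi(U_v)+\phi\Big(|P|-gJ+\sum_{v=1}^g(J-U_v)\Big)\right].$$

By Lemma 10, its expectation is smaller for $y=\omega(S)$ than for $y\ne\omega(S)$ by at least

$$\delta=\frac g{|P|}\cdot\frac{2^{-J}}J=\frac{2^{-J}}{J^2d}.$$

The entropy of the feature over all instances depends only on the bits $b_\pi$ with $\mathbf e_\pi=0$. Since (4) holds for every secret, each group contains a site with $\mathbf e_\pi\ne0$. Those bits are therefore independent and uniform for either value of $y$. Hence the expected information of $\mathbf t_\omega$ is larger by at least $\delta$ when $y=\omega(S)$. In particular, it exceeds its average over $y$ by at least $\delta/2$.

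*The selection.* Draw $\omega$ and $S_1,\dots,S_n$ uniformly and independently. If the list $(S_i)$ is good, put $y_i=\omega(S_i)$. Otherwise let the $y_i$ be fresh uniform bits. Then draw features of types $(S_i,y_i)$ independently.

Given any list $(S_i)$, any $r$ of the $y_i$ are independent and uniform. So this is an $r$-wise independent selection from $\mathcal D$. Each $S_i$ is uniform and independent of $\omega$. Lemma 11, with $W=dK$, therefore gives

$$\mathbf E\big[I_{ob}(\mathbf t_\omega)-I_{un}(\mathbf t_\omega)\big]\ge\frac9{10}\cdot\frac\delta2.$$

Finally, $d\le51j(n/r)^{2/j}\max\{1,r/K\}$, which yields the stated bound. ■

From now on let $\Lambda=\log(n/r)$, and let $j$ be the least even integer greater than $\sqrt\Lambda$. Then

$$2\le j\le\sqrt\Lambda+2,\qquad(r/n)^{2/j}\ge e^{-2\sqrt\Lambda}.\tag{5}$$

**Part (a).** Let $B=\lfloor\log_2k\rfloor$. The identity map is a $(B,B,1,1)$-code. Since $4^{-j}j^{-3}\ge ce^{-2j}$, Lemma 14 and (5) give the first term. Lemma 12, applied to $\min\{B,n\}$ standard basis vectors, gives the second. The larger of the two terms is at least half their sum.

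**Part (b).** Let $a=\lceil4/\eta\rceil$, $h=2^a$ and $\mathbb F=\mathbb F_h$. For each $w\ge1$ we construct an $(h^w,a4^w,h^w,h)$-code.

Regard the message as a function $\omega:\mathbb F^w\to\mathbb F_2\subseteq\mathbb F$. It is represented by a polynomial of degree at most $w(h-1)\le wh-1$. Homogenize this to a form $f$ of degree $wh-1$ in $w+1$ variables, so that $f(1,u)=\omega_u$.

The positions of the code are the points $p\in\mathbb F^{w+1}$. The symbol at $p$ lists the coefficients of $f(p+Y)$ at the monomials in $Y$ of degree less than $w$. There are $\binom{2w}{w-1}\le4^w$ of these, so a symbol fits in $a4^w$ bits.

For the message bit $u$, partition the positions into the $h^w$ lines of direction $(1,u)$. On such a line, the polynomial $\tau\mapsto f(p+\tau(1,u))$ has degree less than $wh$. Its coefficient of $\tau^{wh-1}$ is $f(1,u)=\omega_u$. The symbol at $p+\tau_0(1,u)$ determines, linearly, its residue modulo $(\tau-\tau_0)^w$. By the Chinese remainder theorem, the $h$ residues determine the polynomial linearly. Compose its top coefficient with an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes $1$. This gives the identity required in Definition 13.

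Encoding $M$ messages side by side gives an $(Mh^w,Ma4^w,h^w,h)$-code.

Choose $w$ maximal with $h^w\le s-1$. Then $h^w\ge s/h$ and $4^w\le s^{\eta/2}$. For $s$ above a threshold depending only on $\eta$, we have $w\ge1$ and $a4^w\le s^\eta\le\log k$. Take

$$M=\left\lfloor\frac{\log_2k}{a4^w}\right\rfloor\ge\frac{\log k}{2s^\eta}.$$

The resulting code satisfies the hypotheses of Lemma 14, and it has $K\ge s^{1-\eta}\log k/(2h)$. Since $h$ depends only on $\eta$, Lemma 14 and (5) prove the claim. For $s$ below the threshold, the claim follows from part (a). ■

### A.4 Proof of Theorem 6

**Proof outline.** The distribution $\mathcal D$ favors one hidden clustering. The dependence in the selection plants a second one, which is only a decoy. The observed features treat the two symmetrically, and no partition is nearly optimal for both.

**The data set.** Let $j$ be as in (5), and put

$$d=\lceil500jr(n/r)^{2/j}\rceil,\qquad m=2d,\qquad\rho=1/1000.$$

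Then $m\ge4000$ and $j\le d/1000$. The instances are the elements of $[d]\times\mathbb F_2$. The features are the indicators of all singletons and of all $j$-subsets of the instances.

Call a $j$-subset *transversal* if its elements have distinct first coordinates. Its *type* is then $(S,y)$, where $S$ is the set of first coordinates and $y$ is the sum of the second coordinates.

The base distribution $\mathcal D_*$ draws a uniform singleton with probability $1-\rho$, and a uniform $j$-subset with probability $\rho$. For $\theta\in\mathbb F_2^d$, obtain $\mathcal D_\theta$ by multiplying the probability of each transversal of type $(S,y)$ by $1+\frac12(-1)^{y+\theta(S)}$. Thus, given $S$, we have $y=\theta(S)$ with probability $3/4$.

**The selection.** Given $\theta$, draw a uniform decoy $\theta'\in\mathbb F_2^d$ and $n$ independent features from $\mathcal D_*$. Keep those that are not transversals. For each transversal, keep only its set $S_i$. These sets are independent and uniform, and there are at most $n$ of them. By Lemma 11, they form a good list with probability at least $9/10$.

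For each such $i$, toss a fair coin:

- On heads, put $y_i=\theta(S_i)$.
- On tails, put $y_i=\theta'(S_i)$ if the list is good, and use a fresh uniform bit otherwise.

Then select a uniform transversal of type $(S_i,y_i)$, independently for each $i$.

Fix $\theta$ and condition on everything kept from the initial draw. Any $r$ or fewer of the $y_i$ are then independent, and each equals $\theta(S_i)$ with probability $3/4$. Hence the selection is $r$-wise independent from $\mathcal D_\theta$.

**Lemma 15** *Suppose that $\theta$ and $\theta'$ differ in between $0.4d$ and $0.6d$ coordinates. Then every clustering into two clusters has regret at least*

$$\delta=\frac{\rho\,(0.44)^j}{8jm}$$

*under $\mathcal D_\theta$ or under $\mathcal D_{\theta'}$.*

**Proof** Let $A$ be the smaller cluster, and let $a=|A|\le d$. Write $I(A;X)$ for the information of the clustering on the indicator of $X$. Let $G_l(a)$ be its mean over uniform $l$-subsets $X$; by symmetry, this depends on $A$ only through $a$. Under $\mathcal D_\theta$,

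$$I_{un}=(1-\rho)G_1(a)+\rho\big(G_j(a)+V_\theta(A)\big),\tag{6}$$

where, for a uniform $j$-subset $X$,

$$V_\theta(A)=\tfrac12\,\mathbf E\big[\mathbf 1\{X\text{ transversal}\}\,(-1)^{y+\theta(S)}\,I(A;X)\big].$$

*Case 1: $a<0.9d$.* Put $\mu=a/m$ and $U=|X\cap A|$. For $a>0$, the $\chi^2$ bound gives

$$I(A;X)\le\frac{(U-j\mu)^2}{\mu(1-\mu)\,j(m-j)}.$$

By the formula for the hypergeometric variance, the right side has mean $1/(m-1)$. Since $|V_\theta|\le G_j/2$, every clustering satisfies $0\le G_j+V_\theta\le2/m$.

For the singletons, let $\psi(v)=\phi(v)-\phi(v-1)$. For integers $v\ge1$, this lies between $\log v+1-1/v$ and $\log v+1$. Direct calculation gives, for $a>0$,

$$mG_1(a)=\psi(m)-\mu\,\psi(a)-(1-\mu)\,\psi(m-a).$$

So $mG_1(a)$ is within $2/m$ of the binary entropy of $\mu$. This also holds for $a=0$.

In the present case $\mu<0.45$, so that entropy is at most $\log2-1/200$. Comparing with any clustering that has $a=d$, the regret is at least

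$$\frac1m\left[(1-\rho)\left(\frac1{200}-\frac4m\right)-2\rho\right]\ge\frac\rho m\ge\delta.$$

*Case 2: $0.9d\le a\le d$.* Up to a term that does not depend on the $j$-subset $X$, the quantity $mI(A;X)$ equals

$$\Psi(U)=\phi(U)+\phi(j-U)+\phi(a-U)+\phi(m-a-j+U).$$

Since $a-U=(a-j)+(j-U)$, Lemma 10 applies to each of the four terms. It gives

$$\lambda:=\tfrac12\big(\mathbf E\Psi(U_j^+)-\mathbf E\Psi(U_j^-)\big)\ge2^{-j}/j.$$

Note that $\lambda$ depends on $A$ only through $a$.

Let $Q$ be the set of $u\in[d]$ for which exactly one of $(u,0)$ and $(u,1)$ lies in $A$. Call that instance $(u,\alpha_u)$. Condition on $X$ being a transversal with first coordinates $S$.

- If $S\not\subseteq Q$, flipping the second coordinate at an element of $S\setminus Q$ changes $y$ and preserves $U$. Such sets $S$ contribute nothing to $V_\theta$.
- If $S\subseteq Q$, then $U$ is binomial $(j,1/2)$. Since $j$ is even, $U\equiv y+\alpha(S)\pmod 2$.

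Therefore

$$V_\theta(A)=\frac{\tau\lambda}{2m}\,E_\theta(A),\qquad E_\theta(A)=\mathbf E_S\big[\mathbf 1\{S\subseteq Q\}(-1)^{\alpha(S)+\theta(S)}\big].\tag{7}$$

Here $S$ is a uniform $j$-subset of $[d]$, and $\tau\ge(1-2j/m)^j\ge0.99^j$ is the probability that $X$ is transversal.

A cluster consisting of $a$ instances of the form $(u,\theta_u)$ has $E_\theta$ equal to

$$\zeta=\binom aj\Big/\binom dj\ge\left(\frac{a-j}d\right)^j\ge0.89^j.$$

The same value is attainable for $\theta'$.

On the other hand, $|Q|\le a$, so we can enlarge $Q$ to a set $Q'\subseteq[d]$ of size $a$. Then

$$E_\theta(A)+E_{\theta'}(A)\le2\Pr\{S\subseteq Q',\ \theta(S)=\theta'(S)\}.$$

The set $Q'$ contains at least $0.3d$ coordinates where $\theta$ and $\theta'$ agree, and at least $0.3d$ where they differ. Draw $S\subseteq Q'$ one element at a time. Whatever the first $j-1$ elements are, the last one makes $\theta(S)\ne\theta'(S)$ with probability at least $(0.3d-j)/d\ge1/4$. Hence $E_\theta(A)+E_{\theta'}(A)\le\frac32\zeta$.

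One of these two values is thus at most $\frac34\zeta$. By (6) and (7), the corresponding regret is at least $\rho\tau\lambda\zeta/(8m)\ge\delta$. ■

**Conclusion.** Let $\theta$ be uniform as well. Let $\mathcal E$ be the event that the list is good and that $\theta,\theta'$ satisfy the hypothesis of Lemma 15. By Lemma 11 and Hoeffding's inequality,

$$\Pr(\mathcal E)\ge0.9-2e^{-d/50}\ge0.8.$$

Given $\mathcal E$, the joint law of $\theta$, $\theta'$ and the observed features is unchanged when $\theta$ and $\theta'$ are exchanged. So the algorithm's output is equally likely to have regret at least $\delta$ under $\mathcal D_\theta$ and under $\mathcal D_{\theta'}$. By Lemma 15, at least one of these events occurs. The regret under $\mathcal D_\theta$ is therefore at least $\delta$ with probability at least $2/5$, and the same holds for some fixed $\theta$.

Finally, $m\le1002jr(n/r)^{2/j}$ and $0.44^jj^{-2}\ge ce^{-j}$. By (5), $\delta\ge(c/r)e^{-3\sqrt\Lambda}$. ■

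### A.5 Proof of Theorem 8

**Upper bound.** Let $F_q(z,z')=\frac12(x_q(z)-x_q(z'))^2$, which lies in $[0,2R^2]$, and put $\xi=\partial F$. For nonempty clusters $A_\gamma$ of masses $\mu_\gamma$,

$$D_{ob}-D_{un}=\sum_\gamma\mu_\gamma\,\mathbf E_{A_\gamma^2}\,\xi.$$

Put $M_\gamma=\mathbf E_{[m]^2}[\xi^r\,\mathbf 1_{A_\gamma\times A_\gamma}]$. Jensen's inequality, followed by Hölder's inequality with weights $1-2/r$, $1/r$ and $1/r$, gives

$$|D_{ob}-D_{un}|\le\sum_\gamma\mu_\gamma^{1-2/r}M_\gamma^{1/r}\le k^{1/r}\Big(\sum_\gamma M_\gamma\Big)^{1/r}\le k^{1/r}\big(\mathbf E_{[m]^2}\,\xi^r\big)^{1/r}.$$

The right side does not depend on the clustering. By (1), its expectation is at most $CR^2k^{1/r}\sqrt{r/n}$. The bound $|D_{ob}-D_{un}|\le R^2$ always holds.

**Lower bound.** Lemma 12 with a single nonzero vector gives $R^2/(4\sqrt n)$ for every $r$.

For even $r$, let $B=\lfloor\log_2k\rfloor$ and $a=\lfloor2B/r\rfloor$. If $a\ge1$, consider the $2^a-1$ vectors

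$$(u,u^3,\dots,u^{r-1}),\qquad u\in\mathbb F_{2^a}\setminus\{0\}.$$

They have $ar/2\le B$ bits each. Any $r$ or fewer of them are linearly independent over $\mathbb F_2$; this is the BCH bound (see Alon et al., 1986). If $a=0$, use a single nonzero vector. In both cases we have at least $2^{a-1}\ge k^{2/r}/8$ vectors. Keep $n$ of them if there are more, and apply Lemma 12. ■

## Appendix B. Notation Table

| Notation | Meaning |
|---|---|
| $m$, $n$ | Numbers of instances and of observed features |
| $k$, $s$ | Number of clusters; alphabet size |
| $r$ | Order of independence (Definition 1) |
| $\mathcal D$ | Law of a single selected feature |
| $I_{ob}$, $I_{un}$ | Observed and unobserved information |
| $D_{ob}$, $D_{un}$ | Observed and unobserved intra-cluster variance |
| $\Delta_r$, $\Delta_r^{dist}$ | Worst-case generalization errors (Definition 2, Section 3) |
| $\mathcal R_r$ | Minimax regret for two clusters and binary features (Definition 5) |
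| $\partial F$ | Observed average of $F$ minus its expectation |
| $\phi(u)$, $\Lambda$ | $u\log u$ and $\log(n/r)$ |
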